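# Polled and change-triggered sensing: a short proof of equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that reports changes may be polled, which adds "no change" symbols to its stream, or it may report only when something happens, which removes them. The key result of Zhang and Shell's theory of sensor eventification is that a finite-state device can meet a specification in one mode if and only if some finite-state device can meet it in the other, provided that no admissible stream begins with a "no change" symbol. This paper proves that theorem, under the same hypotheses, by one application of the pigeonhole principle. No determinization is involved, and the conversions alter only a device's edges. Under those hypotheses, the smallest deterministic devices for the two modes therefore have equally many states.

## I. Introduction

Event cameras have drawn the attention of roboticists to sensors that report differences in place of absolute values. What such a sensor tells a robot depends partly on how it is read. Polled rapidly, it will usually answer that nothing has happened. If it is triggered by changes, those answers are never sent. Software written for the first kind of stream can fail on the second, for instance by waiting for an idle reading that never arrives. So one may ask:

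> If a task can be performed under one of these modes of access, can it be performed under the other?

Zhang and Shell [1] formalized this question for finite-state devices over finite alphabets. They answered it affirmatively whenever no admissible stream starts with an idle reading, and they single this out as their key result [1, Theorem 27].

The substantial direction is from polling to triggering. The proof given here takes any device that works under polling and has it follow each real event with a fixed burst of imaginary idle readings. Its memory is finite, so the burst can be chosen to have the same effect as arbitrarily long ones. A long enough burst contains, as a subsequence, whichever idle readings were actually omitted.

### A. Related work

The devices are the filters of Saberifar, Ghasemlou, O'Kane, and Shell [2]. Output simulation comes from O'Kane and Shell [3], and its extension to relations from [1].

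The closest work is the original proof. For the direction from polling to triggering, it has three parts:

1. an algorithm that adds loops to the specification and determinizes it while intersecting output sets [1, Algorithm 3];
2. a proof that this algorithm is sound and complete [1, Lemma 23];
3. an argument that every idle edge in its result is a self loop [1, Lemma 26].

Lemma 6 below replaces all three. For the easy converse we keep Zhang and Shell's idea of adding self loops [1, Lemma 25].

The ingredients of Lemma 6 are familiar in automata theory. Powers of a word containing every letter of a subalphabet are a standard tool for piecewise testable languages, a subject begun by Simon [4]. Our bursts are instances of the $(p,B)$-patterns of Place, van Rooijen, and Zeitoun, who pump such patterns inside finite automata [5, Lemma 4]. Letting one letter act as a whole word is the textbook construction for inverse homomorphisms [6]. Lengthening and shortening of words have also been compared for stuttering in model checking [7]. The contribution here is to apply these standard tools to the theorem of [1].

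### B. Organization and a preview of the results

Section II recalls the model. Section III defines the two modes and proves their equivalence when no admissible stream starts with an idle reading (Theorem 7). Under the same hypothesis, Section IV observes that one chatter-free device can serve both modes without extra states (Corollary 8). Section V concludes. No proof relies on a cited result.

## II. Background: devices and output simulation

As in [1], all devices are deterministic and have finitely many observations. It is convenient to write their transitions as a partial function.

**Definition 1** (device [1], [2]). A *sensori-computational device* $F=(V,v_0,Y,\tau,C,c)$ consists of a finite set of states $V$, an initial state $v_0\in V$, a finite set of observations $Y$, a partial transition function $\tau\colon V\times Y\rightharpoonup V$, a set of outputs $C$, and a non-empty set $c(v)\subseteq C$ for each state $v$.

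We write $V(F)$ and $Y(F)$ for the states and observations of $F$. The state reached from $v$ by tracing a string $s$ is denoted $v\cdot s$. It is undefined if some required transition is missing, in which case $s$ *crashes*. The *language* $\mathcal L(F)$ is the set of strings $s$ for which $v_0\cdot s$ is defined. For these strings, $\mathcal C(F,s)=c(v_0\cdot s)$. The empty string is $\epsilon$.

**Definition 2** (output simulation modulo a relation [1]). Let $R$ be a relation between strings. A device $G$ *output simulates $F$ modulo $R$*, written $G\sim F \pmod R$, if for every $s\in\mathcal L(F)$:

1. some $t\in\mathcal L(G)$ has $s\,R\,t$;
2. every $t$ with $s\,R\,t$ satisfies $t\in\mathcal L(G)$ and $\mathcal C(G,t)\subseteq\mathcal C(F,s)$.

When such a $G$ exists, $F$ is *$R$-simulatable*.

Here $F$ plays the role of a specification. The two relations used below relate every string to at least one string, so for them condition 2 implies condition 1.

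## III. Data acquisition semantics: deleting and inserting neutral symbols

Fix a device $F$ and a set $\mathcal N\subseteq Y(F)$ of *neutral* symbols, which represent idle readings. The next two definitions, both from [1], model triggering and polling respectively.

**Definition 3** (shrink). The string $\pi_{\mathcal N}(s)$ is obtained by deleting every neutral symbol from $s$. We regard the function $\pi_{\mathcal N}$ as a relation.

**Definition 4** (pump). We write $s\,P_{\mathcal N}\,t$ if $t$ is obtained from $s$ by zero or more insertions of neutral symbols, each placed after some symbol already present.

In particular, $s\,P_{\mathcal N}\,t$ implies $\pi_{\mathcal N}(t)=\pi_{\mathcal N}(s)$, and $\epsilon$ pumps only to itself.

### A. Converting between shrinking and pumping

**Lemma 5.** If $H\sim F\pmod{\pi_{\mathcal N}}$, then $G\sim F\pmod{P_{\mathcal N}}$ for some device $G$ with the same states as $H$.

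*Proof.* Form $G$ from $H$ by making every neutral symbol a self loop at every state, replacing any existing transitions on those symbols. Tracing a string $t$ in $G$ then has the same result as tracing $\pi_{\mathcal N}(t)$ in $H$. If $s\in\mathcal L(F)$ and $s\,P_{\mathcal N}\,t$, then $\pi_{\mathcal N}(t)=\pi_{\mathcal N}(s)\in\mathcal L(H)$. Hence $t\in\mathcal L(G)$ and $\mathcal C(G,t)=\mathcal C(H,\pi_{\mathcal N}(s))\subseteq\mathcal C(F,s)$. ∎

**Lemma 6.** Suppose no string in $\mathcal L(F)$ begins with a neutral symbol. If $G\sim F\pmod{P_{\mathcal N}}$, then $H\sim F\pmod{\pi_{\mathcal N}}$ for some device $H$ with the same states as $G$.

*Proof.* Let $z$ be a string listing each symbol of $\mathcal N$ once. There are only finitely many partial maps from $V(G)$ to itself, so the map $v\mapsto v\cdot z^r$ is the same for all $r$ in some infinite set $I\subseteq\mathbb N$. Give $H$ the states, initial state, and outputs of $G$. For $a\in Y(F)\setminus\mathcal N$, define

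$$\tau_H(v,a)=v\cdot a z^r\qquad(r\in I),\tag{1}$$

where the right side is traced in $G$. Neither its value nor whether it is defined depends on the choice of $r\in I$.

Let $s\in\mathcal L(F)$. By hypothesis, $s=a_1u_1\cdots a_mu_m$ with $m\ge0$, each $a_i\in Y(F)\setminus\mathcal N$, and each $u_i\in\mathcal N^*$. Choose $r\in I$ with $r\ge|s|$. Each $u_i$ is a subsequence of $z^r$: take its $j$th symbol from the $j$th copy of $z$. Therefore

$$s\;P_{\mathcal N}\;t,\qquad\text{where } t=a_1z^r\cdots a_mz^r,$$

and so $t\in\mathcal L(G)$ and $\mathcal C(G,t)\subseteq\mathcal C(F,s)$. By (1), the string $\pi_{\mathcal N}(s)=a_1\cdots a_m$ reaches in $H$ the state that $t$ reaches in $G$. Thus $\pi_{\mathcal N}(s)\in\mathcal L(H)$ and $\mathcal C(H,\pi_{\mathcal N}(s))=\mathcal C(G,t)\subseteq\mathcal C(F,s)$. ∎

**Theorem 7** (Zhang and Shell [1, Theorem 27]). Let $F$ be a sensori-computational device and let $\mathcal N\subseteq Y(F)$. If no string in $\mathcal L(F)$ begins with a symbol of $\mathcal N$, then

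$$F\text{ is }P_{\mathcal N}\text{-simulatable}\iff F\text{ is }\pi_{\mathcal N}\text{-simulatable}.$$

*Proof.* Lemma 6 gives the forward implication and Lemma 5 the reverse. ∎

### B. Aside: the construction made concrete

The proof is now complete. What follows illustrates it.

**Example 1** (waiting for an idle reading). This example is modeled on one in [1]. Let $\mathcal N=\{n\}$ and let $F$ be the chain

$$v_0\xrightarrow{\,a\,}v_1\xrightarrow{\,n\,}v_2\xrightarrow{\,b\,}v_3,$$

with outputs red, blue, blue, and green, in that order. Adding $n$-loops at $v_2$ and $v_3$ gives a device $G\sim F\pmod{P_{\mathcal N}}$. It fails under triggering, because $\pi_{\mathcal N}(anb)=ab$ crashes. With $z=n$ and $I=\{1,2,\dots\}$, rule (1) produces the edges $v_0\xrightarrow{a}v_2\xrightarrow{b}v_3$, which repair the failure.

Up to renaming states, this $G$ is also what one gets by adding $n$-loops at the non-initial states of $F$ and applying the ordinary subset construction. So that construction alone does not make every neutral edge a self loop, the property on which the proof of [1, Lemma 26] depends. Lemma 6 needs no structural property of $G$.

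**Remark 1** (an explicit exponent). If $G$ has $k$ states, one may take $r=k$ in (1). Indeed, if $v\cdot z^k$ is undefined, then so is $v\cdot z^r$ for every $r\ge k$. Otherwise, two of the states $v,v\cdot z,\dots,v\cdot z^k$ coincide, so $v\cdot z^k$ lies on a cycle of the map $w\mapsto w\cdot z$ of length at most $k$. That length divides $k!$, so $I=\{k+j\,k!\mid j\ge0\}$ is a valid choice. Consequently, $H$ can be computed from $G$ in polynomial time.

**Remark 2** (the first symbol). As Zhang and Shell observe, the hypothesis of Theorem 7 cannot be dropped. For a two-state instance, let $\mathcal N=\{n\}$, and let $F$ have an edge $v_0\xrightarrow{n}v_1$, an $n$-loop at $v_1$, and disjoint output sets at its two states. Then $F\sim F\pmod{P_{\mathcal N}}$. However, $\epsilon$ and $n$ have the same shrink and no common output, so $F$ is not $\pi_{\mathcal N}$-simulatable.

## IV. Chatter-free behavior without extra states

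Following [1], call a device *vertex stable* with respect to $\mathcal N$ if, whenever $sb$ is in its language and $b\in\mathcal N$, the strings $s$ and $sb$ reach the same state. Call it *output stable* if every such $s$ and $sb$ have the same one-element output set.

**Corollary 8.** Suppose no string in $\mathcal L(F)$ begins with a symbol of $\mathcal N$. If a $k$-state device output simulates $F$ modulo either $P_{\mathcal N}$ or $\pi_{\mathcal N}$, then some $k$-state device does so modulo both, and is vertex stable and output stable with respect to $\mathcal N$. In particular, when simulating devices exist, the least number of states is the same for the two relations.

*Proof.* Using Lemma 6 if necessary, obtain a $k$-state device $H\sim F\pmod{\pi_{\mathcal N}}$. The device built from $H$ in Lemma 5 output simulates $F$ modulo $P_{\mathcal N}$. It agrees with $H$ on strings without neutral symbols, so it also does so modulo $\pi_{\mathcal N}$. Its neutral edges are self loops, so it is vertex stable. Finally, as in [1], keep just one output at each state. This preserves the preceding properties and gives output stability. ∎

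## V. Summary and outlook

When no admissible stream starts with a neutral symbol, a finite-state device for either mode of access becomes a device for the other by a change of edges. In one direction it ignores neutral symbols. In the other it supplies its own, in a burst that it cannot distinguish from arbitrarily long ones.

The argument converts a given device. Deciding whether any suitable device exists is a separate problem, addressed algorithmically in [1]. The proof of Lemma 6 never examines the states of $F$, but it does use the finiteness of $G$ and of $\mathcal N$. A version for analog devices or continuous signal spaces would need a replacement for those two finiteness assumptions.
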